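# Sharp Sequence-Length Laws for Generalization in Mixture-of-Experts Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the sample complexity of Mixture-of-Experts (MoE) Transformers grows with the sequence length $\ell$ when the inputs have a bounded density. The model has exact softmax attention, hard top-$k$ routing and bounded weights. A recent bound for this model charges a routing overhead linear in $\ell$ and leaves lower bounds open. For networks with $N$ parameters and $L$ blocks, we show that every estimator can need $\Omega(NL\log\ell)$ samples, even when the tokens are independent and uniform. We prove a matching upper bound for least squares, up to an additive constant that does not depend on $\ell$. It needs no routing margin and is doubly logarithmic in the density bound, so it covers any input law perturbed by noise of size $e^{-\ell}$. Finally, for data on a line segment and an entire activation arbitrarily close to GELU, least squares can need $\Omega(\ell)$ samples.

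## 1 Introduction

In an MoE Transformer, every token chooses $k$ of $M$ experts in each of $L$ blocks. These choices are discontinuous in the weights, and attention passes each of them on to every other token. Zoubeirou a Mayaki (2026) accounts for the choices by counting them. For $n$ sequences of length $\ell$, the estimation term in that paper is

$$
\widetilde O\!\left(\frac{N_{\rm act}+L\,\ell\,k\log(eM/k)}{n}\right), \tag{1}
$$

where $N_{\rm act}$ is the number of parameters used per token. The paper suggests that the linear dependence on $\ell$ may be too large, and it calls for data-dependent bounds and for lower bounds.

The usual tools do not settle this question:

1. The Lipschitz arguments that give length-free bounds for dense Transformers fail at routing boundaries.
2. Counting sign patterns of polynomials handles hard attention, but not softmax.
3. Counting sign patterns of exponential functions costs the square of the number of exponentials, which is of order $\ell^4$.

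We show that, for inputs with a bounded density, the dependence on $\ell$ can be reduced to a logarithm and no further. This logarithm multiplies the size of the network.

Our contributions are:

- **A lower bound on uniform data.** With independent uniform tokens and weights in $[-1,1]$, the minimax risk is at least of order $\min\{1,NL\log\ell/n\}$.
- **A matching upper bound without margins.** If the input density is at most $\rho$, least squares has estimation error of order $NL\log(n\ell\log(e\rho))/n$, plus a term free of $\ell$.
- **An example with linear growth.** Bounded weights, analytic activations and low intrinsic dimension do not by themselves allow any sublinear bound.

## 2 Related Work

**Sequence length in dense Transformers.** Norm-based bounds are logarithmic in $\ell$ (Edelman et al., 2022) or independent of it (Trauger and Tewari, 2024). Both rely on continuity in the weights. The closest result to ours is that of Yang, Srebro and Li (2026). For *hard* attention, they prove VC-dimension bounds $O(NL\log(\ell N))$ and $\Omega(NL\log(\ell N/L))$. Their lower bound uses designed inputs and weights that grow with $\ell$. For softmax attention, the best VC bound we know is $O(\ell^4)$ at fixed architecture (Dooley et al., 2026), obtained by the method of Karpinski and Macintyre (1997). That bound allows arbitrary weights and input laws. We assume bounded weights and a density, and recover the hard-attention rate for softmax.

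**Statistical theory of MoE.** For a single top-$k$ layer, He et al. (2026) show that sup-norm covering numbers are infinite. Ghosh, Nguyen and Rinaldo (2026) prove oracle inequalities and show that sparse routing does not reduce the number of experts that must be estimated. Our subject is the interaction of routing with attention over long sequences.

**Sources of the techniques.** Layer-by-layer counting, and the extraction of many bits from one weight, go back to Bartlett, Maiorov and Meir (1998). Dividing an analytic family by finitely many of its members is the Bautin-ideal method from the study of limit cycles (Françoise and Yomdin, 1997). We make this division uniform in the number of tokens. We also use the induction of Khovanskii (1991) and the ray argument of Brudnyi and Ganzburg (1973). Hiding a small oscillation in an activation is an idea of Sontag (1992).

## 3 MoE Model and Generalization Theory

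**Definition 3.1 (MoE Transformer).** The input is a sequence $x=(x_1,\dots,x_\ell)$ of tokens in $[0,1]^D$, padded with zeros to dimension $d_{\rm emb}$. Each of the $L$ blocks applies two residual updates.

1. **Attention**, with $m$ heads:
$$
\tilde h_t=h_t+\sum_{i=1}^m\frac{\sum_s \exp(h_t^\top A_ih_s)\,V_ih_s}{\sum_s\exp(h_t^\top A_ih_s)}.
$$

2. **MoE.** Let $S_t$ index the $k$ largest of $M$ affine scores $s_i(\tilde h_t)$, with ties broken by index. Then
$$
h_t\leftarrow\tilde h_t+\frac{\sum_{i\in S_t}e^{s_i(\tilde h_t)}E_i(\tilde h_t)}{\sum_{i\in S_t}e^{s_i(\tilde h_t)}}.
$$

Each expert $E_i$ is an MLP with $L_{\rm FFN}$ affine layers. Its activation $\sigma$ is ReLU or GELU unless stated otherwise. The output $T_\theta(x)$ is the mean over tokens of the last coordinate, clipped to $[-1,1]$. The class $\mathcal T$ consists of all $T_\theta$ with $\theta\in\Theta=[-\kappa,\kappa]^N$.

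The *architecture* $\mathcal A$ comprises all of these choices except $\ell$. Constants $c,C$ are absolute, while $c_{\mathcal A},C_{\mathcal A}$ depend only on $\mathcal A$. All may change from line to line. Inputs are drawn independently from a law $Q$ on sequences, and $\|\cdot\|$ is the norm of $L^2(Q)$.

### 3.1 Lower Bound for Uniform Tokens

Let $\mathcal A_{L,M}$ have $k=m=\kappa=1$, $D=2$, $d_{\rm emb}=6$, and experts with one hidden layer of width 2. It has $N=L(39M+72)$ parameters.

**Theorem 3.2.** *Let $L\ge4$, $M\ge3$ and $\ell\ge(CL)^{16}$. Take the architecture $\mathcal A_{L,M}$, and let $Q$ be uniform on $[0,1]^{2\ell}$. Every estimator $\hat T$ based on $n\ge1$ noiseless examples $(X_i,T(X_i))$ satisfies*

$$
\sup_{T\in\mathcal T}\ \mathbb E\|\hat T-T\|^2\ \ge\ c\,\min\left\{1,\frac{NL\log\ell}{n}\right\}.
$$

*Proof sketch.* A router compares a shared number $v$ with the random tokens, and attention averages the results. Subtracting this average from $v$ folds the range of $v$ into a much shorter interval while keeping slope one. A hard router is insensitive to scale, so the next block can repeat the operation on the shorter interval without large weights. Each block resolves $\Omega(\log\ell)$ further bits of a stored parameter. The full proof is in Appendix B.

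**Remark 3.3 (Relation to the pattern count).** Fix $L$ and $\ell$, and let $n=M\to\infty$. The lower bound stays constant. Expression (1) tends to zero, because $N_{\rm act}$ does not grow with $M$. Thus (1) cannot bound the estimation error for all bounded targets. Its derivation uses one routing pattern for all inputs, whereas the pattern varies with the input. This agrees with the single-layer results in Section 2. We prove our upper bound independently of (1).

### 3.2 Matching Generalization Bound

Let the labels satisfy $|Y|\le1$, and put $f(x)=\mathbb E[Y\mid X=x]$. Let $\hat T_n$ minimize the empirical squared loss over $\mathcal T$ to within $1/n$.

**Theorem 3.4.** *Let $\mathcal A$ be any architecture in Definition 3.1 with ReLU or GELU experts. Suppose $Q$ has density at most $\rho$ on $[0,1]^{\ell D}$. For all $n,\ell\ge2$,*

$$
\mathbb E\|\hat T_n-f\|^2\le 2\inf_{T\in\mathcal T}\|T-f\|^2+\frac{C\,NLL_{\rm FFN}\log\!\big(n\ell\log(e\rho)\big)+C_{\mathcal A}}{n}.
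$$

The tokens need not be independent or exchangeable.

*Proof sketch.* A difference of router scores may be arbitrarily small on all inputs, so approximation with small absolute error need not preserve its sign. We show that each such difference is a bounded analytic combination of finitely many reference functions. These are values of the network on fixed test sequences, and the same ones serve for every $\ell$.

Replacing the coefficients by Taylor polynomials of degree $K$ gives *relative* error of order $2^{-K}$. The density bound makes sign errors rare once $K$ is of order $\ell+\log(n\rho)$. The approximation contains a bounded number of exponentials, so counting its signs costs only $\log K$. The full proof is in Appendix C.

### 3.3 Linear Growth on a One-Dimensional Manifold

For $\epsilon>0$, define the entire function

$$
\sigma_\epsilon(z)=\mathrm{GELU}(z)+\epsilon\sum_{j\ge1}e^{-4^j}\sin(2^{j+1}\pi z).
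$$

As $\epsilon\to0$, each derivative of $\sigma_\epsilon-\mathrm{GELU}$ tends to zero uniformly on $\mathbb R$.

**Proposition 3.5.** *There is a fixed two-block architecture with activation $\sigma_\epsilon$, $M=4$, $k=2$ and $\kappa=1$ with the following property. For every $\ell\ge10$ there is a line segment of inputs such that, if $Q$ is uniform on it and $Y=f\equiv1$, then $f\in\mathcal T$, but every sample of size $n\le\ell/5-1$ has an empirical risk minimizer with $\|\hat T_n-f\|^2=2$.*

*Proof sketch.* A sequence of $2j+1$ tokens implements a finite difference that cancels everything except the $j$-th sine. The full proof is in Appendix D.

## 4 Neural Scaling Laws

### 4.1 Sample Complexity for a Target Error

Let $n^\star(\varepsilon)$ be the least sample size at which the minimax risk in Theorem 3.2 is at most $\varepsilon$.

**Corollary 4.1.** *For $\mathcal A_{L,M}$, all $\ell\ge\ell_0(L,M)$ and all $0<\varepsilon<c$,*

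$$
c\,\frac{NL\log\ell}{\varepsilon}\ \le\ n^\star(\varepsilon)\ \le\ C\,\frac{NL\log(\ell/\varepsilon)}{\varepsilon}.
$$

*Proof.* The lower bound is Theorem 3.2. For the upper bound, apply Theorem 3.4 with $\rho=1$ and $n=\lceil C'NL\log(\ell/\varepsilon)/\varepsilon\rceil$, where $C'$ is a large absolute constant. For large $\ell$ we have $C_{\mathcal A}\le\log\ell$ and $\log n\le3\log(\ell/\varepsilon)$. ∎

For $\varepsilon\ge1/\ell$, the two sides agree up to an absolute constant.

### 4.2 Data Near a Manifold

**Corollary 4.2.** *Take any law on $[\varsigma,1-\varsigma]^{\ell D}$, for example one supported on a manifold. Add independent uniform noise from $[-\varsigma,\varsigma]$ to each coordinate, where $e^{-\ell}\le\varsigma<1/2$. For the resulting law, the estimation term in Theorem 3.4 is at most*

$$
\frac{C\,NLL_{\rm FFN}\log(n\ell)+C_{\mathcal A}}{n}.
$$

*Proof.* The density is at most $(2\varsigma)^{-\ell D}\le e^{D\ell^2}$. ∎

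At fixed architecture, (1) tends to zero only if $\ell=o(n)$. The term above tends to zero whenever $\log\ell=o(n)$. Theorem 3.2 shows that this weaker condition is necessary in general.

## 5 Discussion and Limitations

The networks in Theorem 3.2 use only uniform attention and weights of size at most one. Their dependence on length therefore comes from hard routing. Theorem 3.4 also covers thresholded dense softmax Transformers, since the experts can be identical and a final router can apply the threshold.

**Limitations and future directions.** The coefficient of $\log\ell$ is explicit up to an absolute constant, but $C_{\mathcal A}$ comes from a compactness argument and we have no estimate for it. Sharpness is thus a statement about long sequences. The matching lower bound is proved for top-1 routing and narrow experts. The upper bound does not cover causal masks. Proposition 3.5 changes both the activation and the input law, and we do not know whether the density assumption can be dropped for ReLU or GELU.

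## 6 Conclusion

For inputs with density at most $e^{\mathrm{poly}(\ell)}$, the statistical cost of sequence length in a hard-routed softmax Transformer is logarithmic. At fixed expert depth its order is $NL\log\ell$, and independent uniform tokens already force this cost.

## References

- A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95, 1984.
- P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.
- Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestiya* 7, 1973.
- G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak and A. Pillay. VC dimension and expressivity of real-valued Transformers. arXiv:2609.31999, 2026.
- B. Edelman, S. Goel, S. Kakade and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. *ICML*, 2022.
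- J.-P. Françoise and Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.* 146, 1997.
- S. Ghosh, H. Nguyen and A. Rinaldo. Sparsity saves compute, not samples: oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039, 2026.
- L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.
- S. He, B. Yang, J. Hu, Z. Gao and Y. Yang. Towards a statistical understanding of Mixture-of-Experts. arXiv:2609.03501, 2026.
- M. Hervé. *Several Complex Variables: Local Theory.* Oxford University Press, 1963.
- M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54, 1997.
- A. Khovanskii. *Fewnomials.* American Mathematical Society, 1991.
- E. Sontag. Feedforward nets for interpolation and classification. *J. Comput. System Sci.* 45, 1992.
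- J. Trauger and A. Tewari. Sequence length independent norm-based generalization bounds for Transformers. *AISTATS*, 2024.
- C. Yang, N. Srebro and Z. Li. Tight sample complexity of Transformers. arXiv:2606.09731, 2026.
- M. Zoubeirou a Mayaki. Generalization and scaling laws for Mixture-of-Experts Transformers. arXiv:2604.09175, 2026.

## A Additional Preliminaries

### A.1 Least squares

Write

$$
\mathcal E(F)=\|F-f\|^2,\qquad \mathcal E_n(F)=\frac1n\sum_{i=1}^n\big[(F(X_i)-Y_i)^2-(f(X_i)-Y_i)^2\big],
$$

and let $Q_n$ be the empirical input law. The following fact is obtained by integrating the tail bounds in Theorems 11.4 and 11.6 of Györfi et al. (2002).

**Fact A.1.** *Let $\mathcal F$ be a class of functions with values in $[-1,1]$, and let $\mathcal B$ be a class of sets. Suppose each has at most $e^\Lambda$ distinct restrictions to any $n$ points, where $\Lambda\ge1$. Then*

$$
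\mathbb E\sup_{F\in\mathcal F}\big[\mathcal E(F)-2\mathcal E_n(F)\big]\le\frac{C\Lambda}{n},\qquad
\mathbb E\sup_{B\in\mathcal B}\big[Q_n(B)-2Q(B)\big]\le\frac{C\Lambda}{n}.
$$

### A.2 Two facts about analytic functions

The ring $\mathcal O$ of holomorphic germs at a point is Noetherian. If $\mathfrak m$ is its maximal ideal, Krull's theorem gives $I=\bigcap_s(I+\mathfrak m^s)$ for every ideal $I$. Hence

$$
\text{membership in } I \text{ is a family of linear equations, each in finitely many Taylor coefficients.} \tag{2}
$$

The next lemma is classical (Hervé, 1963).

**Lemma A.2 (Division with bounds).** *Let $a_1,\dots,a_q$ be bounded holomorphic functions on a polydisc $P_0$, and let $I$ be the ideal of germs they generate at its centre. There are a concentric polydisc $P$ and a constant $B$ with the following property. Every bounded holomorphic $g$ on $P_0$ with germ in $I$ can be written on $P$ as*

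$$
g=\sum_i a_iH_i,\qquad \sup_P|H_i|\le B\sup_{P_0}|g|,
$$

*where the $H_i$ are holomorphic and depend continuously on $g$.*

*Proof.* By (2), these $g$ form a Banach space $E$. Let $E_j$ be the Banach space of tuples $(g,H_1,\dots,H_q)$ for which the $H_i$ are bounded and holomorphic, and the identity holds, on the polydisc of radius $1/j$. The images of the projections $E_j\to E$ cover $E$. By the Baire and open mapping theorems, one projection is onto. The Bartle–Graves theorem gives it a continuous right inverse with a linear norm bound. ∎

**Lemma A.3 (Small values).** *Let $G$ be holomorphic with $|G|\le B$ at all points of $\mathbb C^p$ within sup-distance $r$ of $[0,1]^p$. Suppose $|G(x^*)|\ge1/B$ for some $x^*\in[0,1]^p$. Then*

$$
\operatorname{vol}\{x\in[0,1]^p:|G(x)|\le\eta\}\le B'p\,\eta^{c'},
$$

*where $B',c'>0$ depend only on $B$ and $r$.*

*Proof.* For $y$ in the cube, put $g(s)=G(x^*+s(y-x^*))$. This function is holomorphic and bounded by $B$ on the $r$-neighbourhood of $[0,1]$, and $|g(0)|\ge1/B$. Map that neighbourhood conformally to the unit disc, fixing $0$.

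Jensen's formula bounds the number of zeros $s_i$ in the $r/2$-neighbourhood by some $q=q(B,r)\ge1$. Divide out their Blaschke factors to get $g_0$, and apply Harnack's inequality to $\log(B/|g_0|)$. This gives $|g(s)|\ge c(B,r)\prod_i|s-s_i|$ on $[0,1]$. So $\{s\in[0,1]:|g(s)|\le\eta\}$ has length at most $B'\eta^{1/q}$.

A uniform point of the cube has the form $x^*+s(y-x^*)$, where $y$ is a random boundary point and $s$ is independent of $y$ with density $ps^{p-1}\le p$. Averaging over $y$ proves the claim. ∎

### A.3 Counting sign vectors

A *Pfaffian chain of format $r$* is a list of at most $r$ analytic functions $F_1,F_2,\dots$ on $\mathbb R^N$ such that every partial derivative of $F_i$ is a polynomial of degree at most $r$ in $(\theta,F_1,\dots,F_i)$.

**Lemma A.4.** *Suppose each of $f_1,\dots,f_s$ is a polynomial in $\theta\in\mathbb R^N$ and in its own chain of format $r$. Suppose its degree is at most $K$ in $\theta$, where $K\ge1$, and at most $r$ in the chain. Then $(\operatorname{sign}f_i(\theta))_{i\le s}\in\{-1,0,1\}^s$ takes at most $C(N,r)(sK)^N$ values.*

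We need the exponent of $K$ to be independent of $r$, so we repeat Khovanskii's argument while tracking the two degrees separately.

*Proof.* **Step 1: square systems.** Consider $N+p$ equations in $(\theta,y)\in\mathbb R^{N+p}$. Suppose they are polynomial in $\theta$, $y$ and one chain $F$ of format $r$, with degree at most $rK$ in $\theta$ and at most $r$ in $(y,F)$. We claim that there are at most $C(N,p,r)K^N$ nondegenerate solutions.

We induct on the length $j$ of the chain, for all $p$ and $r$ at once. For $j=0$, the bihomogeneous Bézout theorem gives at most $\binom{N+p}{N}(rK)^Nr^p$ solutions.

For $j\ge1$, replace $F_j$ by a new variable $z$. The system becomes $P=0$, $g=0$, where $g=z-F_j(\theta)$. Take any $Z$ nondegenerate solutions. They persist when $P=0$ is changed to $P=v$ for small $v$. By Sard's theorem, we can choose $v$ so that $\Gamma=\{P=v\}$ is a smooth curve on which all zeros of $g$ are simple.

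Expand the Jacobian determinant of $(P,g)$ using the differential equations of the chain, and replace $F_j$ by $z$. Call the result $W$. At a zero of $g$, it is the derivative of $g$ along a fixed nonvanishing tangent field of $\Gamma$. It therefore has opposite signs at consecutive zeros.

So $Z$ is at most the number of nondegenerate solutions of $P=v$, $W=v'$, for small generic $v'$, plus the number of noncompact components containing our solutions. Each such component meets a large generic sphere transversally. Both counts concern square systems with a shorter chain. Their degrees have the same form as before, with $r$ increased by an amount independent of $K$. This proves the claim.

**Step 2: sign vectors.** Choose one witness for each realized sign vector. Replace the three sign conditions on $f_i$ by

$$
f_i\le t_{i1},\qquad t_{i2}\le f_i\le t_{i3},\qquad f_i\ge t_{i4},
$$

where $t_{i1}<t_{i2}<0<t_{i3}<t_{i4}$ are generic and small enough to retain every witness. The sign vectors now correspond to disjoint nonempty closed sets.

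By Sard's theorem, the level sets $\{f_i=t_{ij}\}$ intersect transversally. For generic $\theta_*$, the function $|\theta-\theta_*|^2$ is Morse on each intersection. Its minimizer on one of our closed sets is a critical point on the intersection of at most $N$ active level sets. It thus gives a nondegenerate solution of the corresponding Lagrange system.

There are at most $(4s+1)^N$ such systems. Each involves at most $N$ chains, which we concatenate. Step 1 completes the proof. ∎

## B Proof of Theorem 3.2

Put

$$
b=\lfloor L/2\rfloor-1,\qquad \mu=\ell^{-1/2},\qquad \lambda=\mu\ell,\qquad R=\ell^{1/8}.
$$

In this appendix, write the two coordinates of token $t$ as $(x_t,x_t')$. Let $Z_j(v)$ count the tokens with $j\mu<x_t<(j+v)\mu$. Starting from $v_0=u$, define

$$
v_{j+1}=\frac12+R\left(v_j-\frac{Z_j(v_j)}{\lambda}\right),\qquad 0\le j<b. \tag{3}
$$

Let $\Phi_u=1$ if some token satisfies $0<x_t-(b+v_b)\mu<1/\ell$, and $\Phi_u=0$ otherwise. Let $U$ be a grid in $[1/4,3/4]$ with spacing $R^{-(b-1)}/\lambda$, so that $|U|\ge R^b$.

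### B.1 Distinct parameters give distant functions

**Lemma B.1.** *If $u\ne u'$ lie in $U$, then $\Pr(\Phi_u\ne\Phi_{u'})\ge1/4$.*

*Proof.* The total variation distance between $\mathrm{Bin}(\ell,p)$ and $\mathrm{Poi}(\ell p)$ is at most $p$ (Barbour and Hall, 1984). At a cost of $(b+1)\mu$ in probability, we may therefore treat the points $x_t$ in $[0,(b+1)\mu]$ as a Poisson process of intensity $\ell$. Then $Z_0,\dots,Z_b$ are independent Poisson processes of rate $\lambda$ on $[0,1]$.

Stop the two trajectories if either leaves $[1/4,3/4]$. By Chebyshev's inequality, this happens with probability at most $32bR^2/\lambda$. Until then, $\Delta_j=\lambda|v_j-v_j'|$ evolves, conditionally on the past, by

$$
\Delta_{j+1}=R\,\big|\Delta_j-\mathrm{Poi}(\Delta_j)\big|.
$$

If $\Delta_j<1/2$, then $\Delta_{j+1}\ge R\Delta_j$ for every value of the Poisson variable. Since $\Delta_0\ge R^{-(b-1)}$, there is a first $j\le b-1$ with $\Delta_j\ge1/2$.

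When $\Delta_j\ge1/2$, we have $\Delta_{j+1}\ge R/2$ unless the Poisson variable equals an integer $i$ with $|i-\Delta_j|<1/2$. There is at most one such integer, and it is positive. Its probability is at most

$$
\frac{i^ie^{-i}}{i!}\le\min\{e^{-1},(2\pi i)^{-1/2}\}.
$$

The first such step thus succeeds with probability at least $1-e^{-1}$. After a success we have $i\ge R/4$, so each later step fails with probability at most $R^{-1/2}$.

If $\Delta_b\ge R/2\ge1$, the two final test intervals are disjoint. Each is occupied independently with probability $1-e^{-1}$. Altogether,

$$
\Pr(\Phi_u\ne\Phi_{u'})\ge2e^{-1}(1-e^{-1})^2-bR^{-1/2}-\frac{32bR^2}{\lambda}-(b+1)\mu.
$$

The first term exceeds $0.29$. The others total less than $0.04$ when $\ell\ge(CL)^{16}$. ∎

### B.2 Realization by the network

Name the hidden coordinates $(x,x',\xi,z,z',y)$. The last four start at zero. The following operations use only weights in $[-1,1]$.

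- **Averaging.** Attention with $A=0$ can add the mean of one coordinate to another.
- **Writing.** An expert can add a constant in $[-1,1]$ to $z$. Since $\sigma(-y)-\sigma(y)=-y$, it can also overwrite $y$ with such a constant.
- **Selecting among intervals.** For $0\le c_1<\dots<c_{M-1}\le1$, the scores $M^{-1}\sum_{j<i}(\xi-c_j)$ select expert $i$ on the $i$-th interval.
- **Testing one interval.** Apart from ties, the scores $(\alpha-x,\,0,\,x-\beta)$ select the second expert exactly when $\alpha<x<\beta$. All scores can be multiplied by a small positive number. Hence $\alpha$ and $\beta$ may be arbitrary affine functions of $z$.

Unused experts duplicate the last one used, together with its score. Ties between different actions below have probability zero.

Let $p=b(M-2)$ and $0<\varepsilon\le1$. The variable $\xi=\ell^{-1}\sum_tx_t'$ has a continuous law and is independent of $(x_t)$. Choose consecutive intervals $W_1,\dots,W_p$, each of probability $\varepsilon/p$ under this law. For $\mathbf u\in U^p$, build a network $T_{\mathbf u}$ as follows.

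1. **Loading, in $b$ blocks.** The first attention layer computes $\xi$. Each block handles $M-2$ of the intervals $W_i$, and adds $\mu u_i$ to $z$ when $\xi\in W_i$. Its two outer experts add zero.

2. **Iteration, in $b$ blocks.** At step $j$ we have $z=\mu R^{-j}v_j$. The router tests $j\mu<x<j\mu+R^jz$. The expert writes
$$
y=\tfrac12\mu R^{-j-1}-R^{-j}\,\mathbf 1\{\text{the test succeeds}\}.
$$
The next attention layer adds the mean of $y$ to $z$. By (3), this gives $z=\mu R^{-j-1}v_{j+1}$.

3. **Readout, in two blocks.** The first writes $y=\mathbf 1\{0<x-b\mu-R^bz<1/\ell\}$. The second averages $y$ into $z'$ and writes $y=\mathbf 1\{z'>1/(2\ell)\}$.

This uses $2b+2\le L$ blocks. A remaining block has zero weights. We have $T_{\mathbf u}=\Phi_{u_i}$ on $\{\xi\in W_i\}$. Outside these events, the output does not depend on $\mathbf u$.

### B.3 The minimax bound

A greedy choice gives a code in $U^p$ with Hamming distance at least $p/2$ and size at least $(|U|^{1/2}/2)^p\ge|U|^{p/4}$. Let $H$ be the base-2 logarithm of its size. Then

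$$
H\ge\frac{pb\log_2\ell}{32}\ge cNL\log\ell,
$$

and $H\ge4$ if the constant in the hypothesis on $\ell$ is large. By Lemma B.1, distinct codewords give networks at squared distance at least $\varepsilon/8$.

Choose a codeword uniformly, and set $\varepsilon=\min\{1,H/(4n)\}$. Only examples with $\xi\in\bigcup_iW_i$ carry information, and each carries at most one bit. The mutual information is thus at most $n\varepsilon\le H/4$. By Fano's inequality, every decoder errs with probability at least $1/2$.

Decode $\hat T$ to the nearest network in the code. An error implies $\|\hat T-T_{\mathbf u}\|^2\ge\varepsilon/32$. The average risk is therefore at least $\varepsilon/64$. ∎

## C Proof of Theorem 3.4

### C.1 Freezing the discrete choices

A *type* lists all discrete choices of one token: a $k$-set of experts in each block and, for ReLU, the state of each hidden unit. The number $J$ of types depends only on $\mathcal A$. A *pattern* assigns a type to each token. The *forced network* of a pattern uses these choices regardless of the scores, and replaces each ReLU by the identity or by zero.

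A *test* is one of the following scalars in a forced network:

- a difference of two router scores at a token;
- a ReLU preactivation at a token;
- the output before clipping.

There are at most $C_{\mathcal A}\ell$ tests per pattern. The true network is evaluated in at most $LL_{\rm FFN}$ stages, followed by the output. The tests of a stage depend only on earlier choices, and their signs determine the choices of that stage.

Given a pattern and a test, place the tested token in a group of its own. For the output test, use token 1. Group the other tokens by type, and let $\nu=(\nu_j)$ list the sizes of the nonempty groups. The *kind* of the test records which scalar is tested, the type of the tested token, and which groups are nonempty. There are finitely many kinds, independently of $\ell$.

Fix a kind. Introduce a probability vector $\pi$, and give each token of group $j$ weight $\pi_j/\nu_j$ in the attention sums and in the output mean. Denote the resulting test by

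$$
G_\nu(\omega,x),\qquad \omega=(\theta,\pi)\in\Omega=\Theta\times\{\text{probability vectors}\}.
$$

Up to a permutation of tokens, the original test is the case $\pi=\nu/\ell$. The compact set $\Omega$ does not depend on $\ell$.

There is $r_0>0$ such that every $G_\nu$ is holomorphic and bounded by $C_{\mathcal A}$ within complex sup-distance $r_0$ of its real domain in $(\omega,x)$. Indeed, the network has bounded depth, and its operations are polynomials, entire functions, weighted means and reciprocals. On the real domain, all intermediate values are bounded and all denominators are at least $c_{\mathcal A}$. By induction over the operations, a small complex perturbation of size $r$ changes each value by at most $C_{\mathcal A}r$. This argument allows arbitrary probability weights within each group.

### C.2 Finitely many reference functions for all lengths

A *chart* consists of a set of size vectors $\nu$, a polydisc $P$ with centre $\omega_0\in\Omega$ and radius $r$, and reference functions $a=(a_1,\dots,a_q)$. Each $a_i$ has the form $G_{\nu^i}(\cdot,x^i)$ for a fixed finite real sequence $x^i$. The chart *contains* $(\nu,\omega)$ if $\nu$ lies in its set and $|\omega-\omega_0|_\infty<r/2$. Write $|a|$ for the Euclidean norm.

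**Lemma C.1.** *For each kind, finitely many charts contain all pairs $(\nu,\omega)$ with $\omega\in\Omega$. They can be chosen so that, whenever a chart contains $(\nu,\omega)$:*

*(i) For every complex $x$ within distance $r_0$ of the cube, $G_\nu(\cdot,x)=\sum_ia_iH_i(\cdot,x)$ on $P$. The $H_i$ are holomorphic on $P$, continuous in $x$, and bounded by $C_{\mathcal A}$.*

*(ii) Some real $x$ in the cube satisfies $|G_\nu(\omega,x)|\ge c_{\mathcal A}|a(\omega)|$.*

*Proof.* Allow the group sizes to take the value $\infty$, with the topology of the one-point compactification of the positive integers. The space of pairs $(\nu,\omega)$ is then compact. It suffices to construct one chart around each point $(\nu^0,\omega_0)$.

**Step 1: generators.** Let $\mathcal V$ be the set of finite size vectors that agree with $\nu^0$ in its finite coordinates. Call the other coordinates *free*. Let $I$ be the ideal of germs at $\omega_0$ generated by all $G_\nu(\cdot,x)$ with $\nu\in\mathcal V$ and $x$ in the real cube. Since $\mathcal O$ is Noetherian, finitely many of these functions generate $I$. Call them $a_i=G_{\nu^i}(\cdot,x^i)$.

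For complex $x$, the germ of $G_\nu(\cdot,x)$ also lies in $I$. Each equation in (2) is holomorphic in $x$ and holds on the real cube, so it holds throughout the connected complex neighbourhood. Lemma A.2, applied on the polydisc $P_0$ of radius $r_0$, gives $P$ and proves (i).

**Step 2: reproducing the generators at other lengths.** Let $\nu\in\mathcal V$ have all free coordinates at least $s$. Construct a sequence $y^i$ with group sizes $\nu$ from $x^i$. Keep the groups of fixed size. In each free group, repeat the tokens of $x^i$ as evenly as possible.

Identical tokens of the same type have identical hidden states. Thus $G_\nu(\cdot,y^i)$ is the network evaluated on $x^i$ with its within-group weights changed by $O(1/s)$. It converges to $a_i$ uniformly on $P_0$ as $s\to\infty$.

The difference $G_\nu(\cdot,y^i)-a_i$ belongs to $I$. Lemma A.2 therefore turns this absolute convergence into a relative bound. For sufficiently large $s$,

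$$
|G_\nu(\omega,y^i)-a_i(\omega)|\le\tfrac12\max_j|a_j(\omega)|\qquad\text{for all }i\text{ and all }\omega\in P.
$$

Choosing $i$ to maximize $|a_i(\omega)|$ proves (ii). The conditions imposed on $(\nu,\omega)$ describe a neighbourhood of $(\nu^0,\omega_0)$, as required. ∎

For each pattern, test and $\theta$, use the first chart containing $(\nu,\omega)$, where $\omega=(\theta,\nu/\ell)$. If $a(\omega)=0$, the test vanishes for all $x$ by (i). Otherwise, (i) and (ii) allow us to apply Lemma A.3 to $G_\nu(\omega,\cdot)/|a(\omega)|$. In both cases,

$$
Q\big\{x:|G_\nu(\omega,x)|<\eta\,|a(\omega)|\big\}\le C_{\mathcal A}\,\rho\,\ell\,\eta^{c_{\mathcal A}}. \tag{4}
$$

### C.3 A surrogate network

Let $H_i^K$ be the real part of the Taylor polynomial of $H_i$ at $\omega_0$ of total degree $K$. Put $G^K=\sum_ia_iH_i^K$. For real arguments in the chart, Cauchy's estimate on the complex line through $\omega_0$ and $\omega$ gives

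$$
|G-G^K|\le\eta\,|a|,\qquad \eta=C_{\mathcal A}2^{-K}. \tag{5}
$$

Evaluate the network stage by stage, using the signs of $G^K$ in place of those of $G$. At each stage, fill in the later choices with fixed defaults to obtain a full pattern. Let $B_\theta$ be the set of inputs on which some decision test encountered satisfies

$$
(G^K)^2-4\eta^2|a|^2<0. \tag{6}
$$

Let $\widetilde T_\theta$ be the value of $G^K$ for the output test, clipped to $[-1,1]$ and rounded down to a multiple of $1/n$.

Outside $B_\theta$, every decision is correct. If $a=0$, then $G=G^K=0$. Otherwise $|G^K|\ge2\eta|a|$, and (5) shows that the signs agree. By induction over the stages, the surrogate then follows the true pattern.

On $B_\theta$, some test of some pattern satisfies $|G|<3\eta|a|$. A union bound in (4) gives

$$
Q(B_\theta)\le C_{\mathcal A}\,\rho\,J^\ell\ell^2\eta^{c_{\mathcal A}}.
$$

Take $K=\lceil C_{\mathcal A}(\ell+\log(n\rho))\rceil$ with a sufficiently large constant. Since $|a|\le C_{\mathcal A}$, we obtain for every $\theta$

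$$
Q(B_\theta)\le\frac1n,\qquad |T_\theta-\widetilde T_\theta|\le\frac2n+2\cdot\mathbf 1_{B_\theta}. \tag{7}
$$

The number $J^\ell$ of routing patterns has entered only through the degree $K$.

### C.4 Counting surrogate behaviours

Fix $n$ inputs. The coordinate boundaries of the charts divide $\Theta$ into at most $C_{\mathcal A}$ boxes, possibly degenerate. On each box, the chart used for a given pattern and test is fixed.

Fix a box and the signs from all earlier stages on all $n$ inputs. The current stage is determined by the signs of the functions $G^K$ and of the left sides of (6). At the output, use instead the functions $G^K-i/n$ for $|i|\le n$. In either case there are $s\le C_{\mathcal A}n^2\ell$ fixed functions of $\theta$.

Each reference function $a_i(\cdot,\pi)$ is a forced network on a fixed finite sequence. It is built from boundedly many polynomial operations, exponentials, reciprocals of positive functions and Gaussian distribution functions. It is therefore a polynomial of bounded degree in $\theta$ and a Pfaffian chain on $\mathbb R^N$ of format $C_{\mathcal A}$, uniformly in $\pi$.

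Our $s$ functions thus have degree at most $C_{\mathcal A}K$ in $\theta$ and at most $C_{\mathcal A}$ in their chains. By Lemma A.4, the stage multiplies the number of possibilities by at most $C_{\mathcal A}(n^2\ell K)^N$.

There are at most $LL_{\rm FFN}+1$ stages, and $K\le C_{\mathcal A}n\ell\log(e\rho)$. So the classes $\{\widetilde T_\theta\}$ and $\{B_\theta\}$ each have at most $e^\Lambda$ restrictions to the sample, where

$$
\Lambda=3N(LL_{\rm FFN}+1)\log\!\big(n\ell\log(e\rho)\big)+C_{\mathcal A}.
$$

### C.5 Returning to the true network

Squared loss is 4-Lipschitz on $[-1,1]$. By (7), for every $\theta$,

$$
\mathcal E(T_\theta)-2\mathcal E_n(T_\theta)\le\mathcal E(\widetilde T_\theta)-2\mathcal E_n(\widetilde T_\theta)+C\left(\frac1n+Q_n(B_\theta)\right).
$$

Take the supremum over $\theta$ and then the expectation. Fact A.1 and the bound $Q(B_\theta)\le1/n$ show that the result is at most $C\Lambda/n$.

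For every fixed $T\in\mathcal T$, empirical near-optimality gives $\mathbb E\,\mathcal E_n(\hat T_n)\le\mathcal E(T)+1/n$. Hence

$$
\mathbb E\,\mathcal E(\hat T_n)\le2\inf_{T\in\mathcal T}\mathcal E(T)+\frac{C\Lambda}{n}. \qquad ∎
$$

## D Proof of Proposition 3.5

Put $K_i=2^{i+1}\pi$ and

$$
\psi(z)=\sigma_\epsilon(z)-\sigma_\epsilon(-z)=z+2\epsilon\sum_{i\ge1}e^{-4^i}\sin(K_iz).
$$

**Step 1: isolating one frequency.** Let $j=\lfloor(\ell-1)/2\rfloor$ and $\delta=2^{-j-1}$. Define

$$
p(w)=(w-1)^2\prod_{i=1}^{j-1}\big(w^2-2w\cos(K_i\delta)+1\big)=\sum_{t=0}^{2j}p_tw^t,
$$

and put $b_t=(t+\tfrac12)\delta\in[0,1]$. Consider the sum $\sum_tp_t\psi(z+b_t)$. The double root of $p$ at 1 removes the linear term. It also removes every frequency $K_i$ with $i>j$, since then $K_i\delta\in2\pi\mathbb Z$. The other roots remove the frequencies with $i<j$. As $K_j\delta=\pi$,

$$
\sum_{t=0}^{2j}p_t\psi(z+b_t)=2\epsilon e^{-4^j}p(-1)\cos(K_jz),\qquad p(-1)>0. \tag{8}
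$$

**Step 2: the network.** Choose $g_t\in[-1/2,1/2]$ so that $(\tanh g_t)_t$ is a small positive multiple of $(p_t)_t$. If there is a remaining token, set $g_t=b_t=0$ for it. The input segment consists of the sequences with tokens $(v,b_t,\tfrac12+g_t)$, for $v\in[0,1]$.

Block 1 has no attention update and uses the scores $(g_t,-g_t,-1,-1)$. Its first two experts write $\pm\psi(uv+b_t)$ to a fresh coordinate, where $u\in[0,1]$ is a weight. Their gated sum is $\tanh(g_t)\,\psi(uv+b_t)$.

Block 2 averages this coordinate into a fresh coordinate $z$. It uses the scores $(z,z,-z,-z)$ and constant experts that write $(1,1,-1,-1)$ to the output coordinate. By (8), the choice $u=r2^{-j}$ gives

$$
T_r(v)=\operatorname{sign}\cos(2\pi rv),\qquad r=0,1,\dots,2^j,
$$

with value 1 at ties. In particular, $T_0=f$.

**Step 3: interpolation.** Take any sample $v_1,\dots,v_n$. Dirichlet's simultaneous approximation theorem gives an integer $1\le r\le5^n$ such that every $rv_i$ is within $1/5$ of an integer. If $n\le\ell/5-1$, then $5^n\le2^j$, so $T_r\in\mathcal T$. This network equals 1 on the sample and equals $-1$ on half of the segment. Its empirical risk is 0 and its population risk is 2. ∎
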